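\documentclass[12pt]{elsarticle}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\val}{{\sf val}}
\newcommand{\win}{{\sf win}}
\newcommand{\price}{{\sf price}}

\begin{document}
\begin{frontmatter}

\title{Playing a Ready Mahjong Hand with an Unknown Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Yan gave, for each $k$, a discard policy that maximises the chance of completing a Mahjong hand within $k$ tile changes. A player seldom knows $k$. How much must she lose by using one policy for all $k$? We answer this for hands that one available tile can complete, in the single-player game with arbitrarily many ranks and melds. With $N\geq2$ available tiles, the best worst-case loss factor of a deterministic policy is exactly $N/2$, and the greedy heuristic of Li and Yan attains it. For randomised policies it is $\Theta(\log N)$. Moreover, there are positions with $K$ horizons for which no policy does essentially better than guessing the horizon, and $N=2^{O(K)}$ tiles suffice for this. In the ordinary 108-tile game, we give a position in which every deterministic policy loses a factor of at least $9/2$.
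\end{abstract}

\end{frontmatter}

\section{Introduction}

Go \cite{Silver} and poker \cite{Bowling} have long been used to measure progress in AI, and Mahjong has lately joined them \cite{Suphx}. Mahjong contains a basic single-player problem: discard and draw tiles so as to complete the hand in time. Li and Yan \cite{LY} solved this problem recursively for every given \emph{horizon} $k$, the number of tile changes allowed. They also proposed a greedy heuristic that does not depend on $k$. In their example, one of its two recommended discards has success chance $1/2$, against an optimum of $7/12$.

At the table the horizon is unknown, because an opponent may end the game. Players are familiar with the resulting dilemma of keeping a narrow wait or giving it up for a slower but more flexible hand. One would therefore like a single policy that is nearly optimal for all horizons. In this paper we determine how far this is possible for \emph{ready} hands, those that one available tile can complete.

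The game $\M_0$ of \cite{LY} has three colours $B,C,D$, nine ranks, four copies of each tile, and hands of 14 tiles. For asymptotic statements we let the numbers of ranks and melds grow, as in \cite{XZ}, and keep the limit of four copies.

\begin{definition}
A \emph{tile} has a positive integer \emph{rank}. An \emph{eye} is two tiles of equal rank, a \emph{pong} is three tiles of equal rank, and a \emph{chow} is three tiles of consecutive ranks. Pongs and chows are \emph{melds}. A \emph{hand} is a multiset of $3m+2$ tiles. It is \emph{complete} if it splits into $m$ melds and an eye.
\end{definition}

Colours can be simulated by leaving ranks unused, so $\M_0$ is a special case with $m=4$.

The \emph{price} of a policy is the largest factor, over all horizons, by which it falls short of the optimum. For ready hands with $N\geq2$ available tiles and unrestricted $m$, we prove the following.
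\begin{itemize}
\item The best worst-case price of a deterministic policy is exactly $N/2$. The greedy heuristic attains it, so no deterministic rule has a better guarantee.
\item The best worst-case price of a randomised policy is $\Theta(\log N)$.
\item If the horizon is known to be one of $K$ given numbers, guessing it at random loses a factor of at most $K$. No smaller factor holds for all $N$.
\end{itemize}
The main work lies in the lower bounds, which hold without any limit on computation.

Section~2 sets up the notation. Sections~3 and~4 treat deterministic and randomised policies respectively, and Section~3 also contains examples in $\M_0$. Section~5 discusses related work and open questions. Two longer proofs are given in the appendices.

\section{Positions, policies and prices}

We follow the model of \cite[Section~5]{LY}.

\begin{definition}
A \emph{position} $(T,\omega)$ consists of an incomplete hand $T$ and a multiset $\omega$ of \emph{available} tiles, the knowledge base. No rank occurs more than four times in $T$ and $\omega$ together. We write $N$ for the size of $\omega$. In a \emph{tile change}, the player discards a tile and then draws a uniformly random available tile, without replacement. Play stops when the hand is complete or no tile is available.
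\end{definition}

We think of the available tiles as shuffled in advance. Thus the first $k$ draws are defined even if play stops earlier.

\begin{definition}
A \emph{policy} $\sigma$ chooses each discard from the position and the history of play, possibly at random. We write $\win_k(\sigma)$ for its chance of completing the hand within $k$ tile changes, and $\val_k=\max_\sigma\win_k(\sigma)$. The \emph{price} of $\sigma$ in the position is
\[
\price(\sigma)=\max\Big\{\frac{\val_k}{\win_k(\sigma)}\ \Big|\ 1\leq k\leq N,\ \val_k>0\Big\},
\]
where a zero denominator gives $\infty$.
\end{definition}

Here $\val_k$ is the step $k$ value of \cite{LY}. The least $d$ with $\val_d>0$ is the knowledge-aware deficiency of \cite{YLL}, which we simply call the \emph{deficiency}. We consider only positions in which it exists.

\begin{definition}
A position is \emph{ready} if its deficiency is 1. A \emph{greedy} policy always chooses a discard that maximises the chance of completing the hand with the next draw. Ties may be broken in any way.
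\end{definition}

In a ready position, the greedy discards are exactly those recommended by the heuristic of \cite{LY}.

We call a rank \emph{isolated} if it differs by at least 3 from every other rank in $T$ and $\omega$. A \emph{run} has one tile of each rank in an interval. A run whose length is divisible by 3 splits into chows.

\section{The price of deterministic policies}

The goal of this section is the following exact bound.

\begin{theorem}\label{thm:det}
Let $N\geq2$.
\begin{itemize}
\item[\rm(i)] In every ready position with $N$ available tiles, every greedy policy has price at most $N/2$.
\item[\rm(ii)] There is a ready position with $N$ available tiles and $m=2N+4$ in which $\val_2=1$, but every deterministic policy $\sigma$ has $\win_1(\sigma)=0$ or $\win_2(\sigma)\leq2/N$. In particular, every deterministic policy has price at least $N/2$ there.
\end{itemize}
\end{theorem}

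The conflict between the first two horizons can already be seen in $\M_0$.

\begin{example}\label{ex:11}
Consider the position
\begin{align*}
T&=(B3B3B3B4B4B4B5B5B5B6B6B6)(D1D2),\\
\omega&=(B2B2B2B2B4B5B7B7B7B7)(D3).
\end{align*}
The only eye or meld that can contain a Dot is $(D1D2D3)$. Hence the player has a chance at horizon 1 exactly when she discards a Bamboo. If she does so, she still holds a Dot after the second discard. She therefore needs $D3$, and her chance at horizon 2 is at most $2/11$.

If she discards $D1$ and then $D2$, any two available Bamboos complete the hand. This is clear for two $B2$ or two $B7$. Up to the symmetry $x\mapsto9-x$, the other cases are
\begin{align*}
B2,B4&:\ (234)(444)(555)(666)(33), & B4,B5&:\ (345)(444)(555)(666)(33),\\
B2,B5&:\ (234)(345)(345)(666)(55), & B2,B7&:\ (234)(345)(345)(567)(66).
\end{align*}
Thus $\val_2\geq9/11$, and every deterministic policy has price at least $9/2$.
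\end{example}

\begin{example}
The value $N/2$ is attained in $\M_0$ for $N=6$. Let
\begin{align*}
T&=(B3B3B4B4B5B5B5)(C1C1C5C5C5)(D1D1),\\
\omega&=(B2B2B2B2B5)(C1).
\end{align*}
Changing $B5$ to $C1$ completes the hand, so the position is ready. Discarding both $D1$ wins surely in two changes, as the Bamboos become $(234)(234)(555)$, $(234)(345)(555)$, $(234)(345)(55)$ or $(345)(345)(55)$.

A first discard of $C1$ or $D1$ has no chance at horizon 1. After any other first discard, a $C1$ and a $D1$ survive the second discard. Then $(D1D1)$ must be the eye and $C1$ must form a pong. The chance at horizon 2 is therefore at most $2/6$.
\end{example}

For the general case we need one observation about greedy play.

\begin{lemma}\label{lem:greedy}
In a ready position, a greedy policy $\sigma$ has $\win_k(\sigma)\geq k/N$ for $1\leq k\leq N$.
\end{lemma}
\begin{proof}
After a greedy discard, some available tile completes the hand. If the draw fails, that tile is still available. The new position is again ready, since the drawn tile may be discarded. Hence the first $k$ draws all fail with probability at most $\prod_{s=0}^{k-1}\big(1-\frac1{N-s}\big)=1-k/N$.
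\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
A greedy policy is optimal at horizon 1. At every later horizon its chance is at least $2/N$, by Lemma~\ref{lem:greedy}. This proves (i).

For (ii), let $T$ consist of
\begin{itemize}
\item two copies of each of $1,2,\ldots,3N+4$, and one copy of $3N+5$;
\item an extra chow $(3N-2,\,3N-1,\,3N)$;
\item a pair of isolated rank.
\end{itemize}
Let $\omega$ contain one copy of each of $2,5,\ldots,3N-4$ and one copy of $3N+2$.

We use the standard fact that, in a union of melds, the numbers of tiles in the three residue classes modulo 3 are congruent modulo 3 (see, e.g., \cite{XZ}). Apart from the isolated pair, $T$ has $2N+5$, $2N+4$ and $2N+3$ tiles in the classes 1, 2 and 0. The isolated pair can only be the eye, so $T$ is incomplete.

The position is ready. Indeed, change $3N$ to $3N+2$. The ranks up to $3N-3$ form two runs, and $3N-2$ and $3N-1$ form pongs. The remaining chows start at $3N$, $3N$, $3N+2$ and $3N+3$.

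Next we show that $\val_2=1$. Discard both copies of 1, and let the drawn tiles be $x<y$. Both are in class 2. Set aside the isolated pair and the extra chow. The rest splits into two runs $[2,x-1]$, the pong at $x$, two runs $[x+1,y]$, and the runs $[y,3N+4]$ and $[y+1,3N+5]$. Every run here has length divisible by 3.

Now suppose that the first discard has a positive chance at horizon 1. It is not from the isolated pair. All available tiles are in class 2, so the residue counts force the discard to be in class 0. If the hand becomes complete at the second change, the same reasoning forces the second discard to be in class 2. Let $S$ be a complete hand reached within two changes. Then $S$ has the isolated pair as its eye. Its other tiles comprise the same class 1 tiles as in $T$, a subset of the class 0 tiles of $T$, and one more tile of class 2 than $T$ has.

We claim that, for $0\leq i\leq N-1$, the hands $S$ and $T$ agree on $[1,3i]$, and no meld of $S$ contains both $3i$ and $3i+1$. This is trivial for $i=0$. Assume it for $i-1$. There are exactly two copies of $3i-2$, so both start chows. These chows use up rank $3i$, and a third copy of $3i-1$ would lie in no meld. This proves the claim.

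The additional class 2 tile of $S$ is therefore $3N+2$. It is among the first two draws with probability $2/N$.
\end{proof}

The hand in (ii) has to grow linearly with $N$. Indeed, a completing tile is within distance 1 of a tile already held, so at most $W=12(3m+1)$ tiles complete the hand at any draw. If $W\leq N$, then $\val_k$ is at most the chance that $k$ draws meet a fixed set of $W$ tiles. Thus $\val_k\leq kW/N$ in every case. By Lemma~\ref{lem:greedy}, a greedy policy has price at most $W$ in a ready position.

\section{The price of randomised policies}

Randomisation reduces the price from linear to logarithmic, and no further. We first give the upper bound. We then construct hands that can be prepared for many different winning tiles, but only for a narrow range of them at a time.

\subsection{Guessing the horizon}

If there are $K$ possible horizons, the player can choose one uniformly at random and play optimally for it. This earns at least $1/K$ of the optimum at each of them. The next proposition uses better weights, which are familiar from online selling \cite{BQ,EFKT}.

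\begin{proposition}\label{prop:guess}
In a position with deficiency $d$, some randomised policy has price at most $1+\ln\binom Nd$. For a ready position this bound is $1+\ln N$.
\end{proposition}
\begin{proof}
Some complete hand is obtained by replacing $d$ tiles of $T$ with $d$ available tiles. The player can discard the former and hope to draw the latter first. Hence $\val_d\geq1/\binom Nd$.

For $d\leq j\leq N$, put $\gamma_j=1-\val_{j-1}/\val_j$, where $\val_{d-1}=0$. Since $1-1/x\leq\ln x$,
\[
Z=\sum_{j=d}^N\gamma_j\leq1+\ln\frac{\val_N}{\val_d}\leq1+\ln\binom Nd .
\]
Choose $j$ with probability $\gamma_j/Z$ and follow a policy that is optimal for horizon $j$. At any horizon $k\geq d$, the chance of success is at least $\sum_{j=d}^k\gamma_j\val_j/Z=\val_k/Z$.
\end{proof}

Our main result shows that, for ready positions, neither way of guessing can be essentially improved.

\begin{theorem}\label{thm:rand}
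For every $\varepsilon>0$ there is a constant $C>1$ with the following property. For all $K\geq1$ and $N\geq C^K$, there are a ready position with $N$ available tiles and $m\leq N$, and horizons $k_1<\dots<k_K\leq N$, such that every randomised policy $\sigma$ satisfies
\begin{align}\label{eq:main}
\sum_{j=1}^K\frac{\win_{k_j}(\sigma)}{\val_{k_j}}\leq1+\varepsilon .
\end{align}
\end{theorem}

In particular, every policy loses a factor of at least $K/(1+\varepsilon)$ at one of these horizons. A policy that is optimal at one of them earns at most an $\varepsilon$ fraction of the optimum at each of the others. Taking $\varepsilon=1$ and $K=\lfloor\log_CN\rfloor$, we obtain a match for Proposition~\ref{prop:guess}.

\begin{coro}
Over all ready positions with $N$ available tiles, and any numbers of ranks and melds, the worst-case price of the best randomised policy is $\Theta(\log N)$.
\end{coro}

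\subsection{Chain positions}

\begin{definition}
Let $r,w\geq1$ and $I\subseteq\{0,\ldots,r-1\}$. Put $z_h=3+h(3w+5)$ for $0\leq h\leq r$. For $1\leq h\leq r$, \emph{segment} $h$ is the run $[z_{h-1},z_h]$, of length $3(w+2)$. Its \emph{link ranks} are $z_{h-1}+3u+1$, numbered by $u=1,\ldots,w$.

In the \emph{chain position} with these parameters, $T$ consists of the $r$ segments, two further tiles 2 and 3, an isolated pair and an isolated single tile. The available tiles are
\begin{itemize}
\item one tile of each link rank, called a \emph{link};
\item one tile of rank $z_i-2$ for each $i\in I$, called \emph{key} $i$;
\item any number of single tiles of isolated ranks, called \emph{blanks}.
\end{itemize}
\end{definition}

Thus $m=r(w+2)+1$, and $T$ has two copies of each of $z_0,\ldots,z_{r-1}$. No rank occurs three times in $T$ and $\omega$ together, so every meld is a chow.

We call rank 1, and the ranks
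\[
z_{h-1}+1,\quad z_{h-1}+3,\quad z_{h-1}+6,\quad\ldots,\quad z_{h-1}+3w+3=z_h-2\qquad(1\leq h\leq r),
\]
the \emph{pivots}. Every chow contains a pivot. The hand $T$ has only $m-1$ pivot tiles, and the only available pivot tiles are the keys. Hence $T$ is incomplete, and it cannot be completed without a key.

\begin{lemma}\label{lem:complete}
Let $i\in I$. Add to $T$ key $i$ and one link from each of the segments $1,\ldots,i$. Remove the isolated single tile and one copy of each of $z_0,\ldots,z_{i-1}$. The resulting hand is complete.
\end{lemma}
\begin{proof}
For $h\leq i$, let $x$ be the link of segment $h$, and take the runs $[z_{h-1}-1,x]$ and $[x,z_h-2]$. Their lengths are divisible by 3. The key forms a chow with $z_i-1$ and one copy of $z_i$. The segments $i+1,\ldots,r$ and the isolated pair remain.
\end{proof}

In particular, the position is ready if $0\in I$.

\begin{example}
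For $w=1$ and $r=2$, the segments are $[3,11]$ and $[11,19]$. The links have ranks 7 and 15, and key 1 has rank 9. Adding 7 and 9, and removing a 3 and the isolated single tile, gives the chows
\[
(2,3,4)(5,6,7)(7,8,9)(9,10,11)(11,12,13)(14,15,16)(17,18,19).
\]
\end{example}

We next show that this is essentially the only way to use a single key. An \emph{$i$-completion} is a complete hand whose tiles are taken from $T$, the links, the blanks and key $i$.

\begin{proposition}\label{prop:structure}
Every $i$-completion $S$ has the following properties.
\begin{itemize}
\item[\rm(a)] It contains key $i$. In addition, it contains all tiles of $T$ in $[2,z_r]$ that are not of link rank, except possibly one copy of each of $z_0,\ldots,z_{i-1}$.
\item[\rm(b)] It contains every link rank of every segment $h>i$.
\item[\rm(c)] Let $1\leq h\leq i$ and $0\leq u<v\leq w+1$. Suppose that $S$ lacks the link ranks numbered $u$ and $v$ in segment $h$, where $u=0$ and $v=w+1$ impose no condition. Then $S$ has two copies of a link rank of this segment numbered strictly between $u$ and $v$.
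\end{itemize}
In particular, $S$ uses a link from each of the segments $1,\ldots,i$.
\end{proposition}
\begin{proof}
See \ref{app:structure}.
\end{proof}

To prepare for key $i$, the player should collect about $i$ links. Collecting many more is also harmful, because she has to make room for them by discarding tiles that key $i$ needs. The next lemma makes this precise for an arbitrary way of playing.

Let $H$ consist of $3m+1$ tiles taken from $T$, the links and the blanks. We write $g(H)$ for the number of segments in which $H$ has two copies of some link rank.

\begin{lemma}\label{lem:far}
For each such $H$ and each $i\in I$, there are at least $|i-g(H)|/2-1$ pairwise disjoint sets of link ranks, each within one segment, with the following property. If $H$, key $i$ and some further links and blanks together contain an $i$-completion, then each set contains the rank of one of these further links.
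\end{lemma}
\begin{proof}
If no $i$-completion can arise in this way, the $r$ sets of link ranks of the segments will do. Assume that one can.

Call a link rank a \emph{hole} if $H$ has no copy of it, and a \emph{spare} if $H$ has two. Let segment $h$ have $b_h$ holes and $c_h$ spares. By Proposition~\ref{prop:structure}(a), $H$ lacks at most $i+3$ of the tiles of $T$ that are not of link rank. Since $|H|=|T|-1$,
\begin{align}\label{eq:room}
\sum_{h=1}^r(c_h-b_h)\leq i+2 .
\end{align}

In a segment $h>i$, every hole must be refilled, by Proposition~\ref{prop:structure}(b). This gives $b_h$ sets of size one.

In a segment $h\leq i$, list 0, the numbers of the holes, and $w+1$ in increasing order. For consecutive entries $u<v$, take the set of link ranks whose numbers lie in $[u,v]$. There are $b_h+1$ such sets, and each spare lies in exactly one. By Proposition~\ref{prop:structure}(c), a set without a spare must receive a further link. Only neighbouring sets overlap. We can therefore choose at least $\frac12\max(b_h+1-c_h,0)$ pairwise disjoint sets without a spare.

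Altogether we have at least $A/2$ sets, where
\[
A=\sum_{h\leq i}\max(b_h+1-c_h,0)+\sum_{h>i}b_h .
\]
At least $i-g(H)$ of the segments $h\leq i$ have $c_h=0$, so $A\geq i-g(H)$. By \eqref{eq:room}, we also have
\[
A\geq i-\sum_{h=1}^r(c_h-b_h)+\sum_{h>i}c_h\geq g(H)-i-2 .
\]
Thus $A\geq|i-g(H)|-2$.
\end{proof}

\subsection{Incompatible horizons}

We place the keys in $K$ groups along the chain. Later groups are larger, but it takes longer to collect the links that they need.

Let $\lambda$ be an integer larger than a suitable absolute constant. All constants in the $O(\cdot)$ notation below are absolute. For $1\leq j\leq K$, put
\[
a_j=\lambda^{3\lambda K+3j},\qquad I_j=\{a_j,\ldots,a_j+\lambda^j-1\}.
\]
The keys indexed by $I_j$ are said to have \emph{level} $j$. Let $r=2a_K$ and $I=\{0\}\cup I_1\cup\dots\cup I_K$. Given $N\geq r^3$, put
\[
w=\Big\lfloor\frac N{2r}\Big\rfloor,\qquad p=\frac wN,\qquad k_j=\Big\lceil\frac{\ln(\lambda a_j)}p\Big\rceil .
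\]
We take the chain position with parameters $r,w,I$, and add blanks until exactly $N$ tiles are available. It is ready and has $m\leq N$.

We have $1/(3r)\leq p\leq1/(2r)$ and $|I|\leq2\lambda^K$. The horizons are strictly increasing, and their definition gives
\begin{gather}
\lambda a_j\leq e^{pk_j}\leq2\lambda a_j,\qquad pk_j\geq3\lambda K\ln\lambda,\label{eq:k1}\\
k_K\leq(1+1/\lambda)k_1,\qquad k_K\leq3r\ln(\lambda r)\leq r^{3/2}.\label{eq:k2}
\end{gather}
For the first bound in \eqref{eq:k2}, note that $p(k_K-k_1)\leq3K\ln\lambda$.

Let $V_j=k_j\lambda^j/N$, the expected number of keys of level $j$ in the first $k_j$ draws. A player who knows the horizon achieves almost $V_j$.

\begin{lemma}\label{lem:known}
For $1\leq j\leq K$, we have $\val_{k_j}\geq(1-O(1/\lambda))V_j$.
\end{lemma}
\begin{proof}
The player starts by discarding the isolated single tile. She keeps the first link drawn from each of the segments $1,\ldots,a_j$. She also keeps the first key of level $j$, say key $i$, and after it the next link from each of the segments $a_j+1,\ldots,i$. Any other drawn tile is discarded at once. After keeping her $t$-th tile she discards a copy of $z_{t-1}$, unless the hand is complete. By Lemma~\ref{lem:complete}, she wins once she has kept all these $i+1$ tiles.

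Fix $i\in I_j$ and $s\leq(1-2/\lambda)k_j$. The first key of level $j$ is key $i$, arriving at draw $s$, with probability at least
\[
\frac1N\Big(1-\frac{k_j\lambda^j}{N-1}\Big)\geq\frac{1-O(1/\lambda)}N .
\]
Condition on this event, and consider the other $k_j-1$ draws in order. Each is a link of a given segment with conditional probability at least $p$, as long as no link of that segment has appeared. This probability is always at least $(w-k_j)/N\geq p/2$. By \eqref{eq:k1}, the chance that a required link is still missing after $k_j$ draws is at most
\[
a_je^{-p(k_j-1)}+\lambda^je^{-pk_j/\lambda}\leq2/\lambda+\lambda^{-2K}.
\]
Summing over $i$ and $s$ proves the lemma.
\end{proof}

A single policy, however, has to share these gains among the horizons.

\begin{proposition}\label{prop:unknown}
In this position, every randomised policy $\sigma$ satisfies
\[
\sum_{j=1}^K\frac{\win_{k_j}(\sigma)}{V_j}\leq1+O(1/\lambda).
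\]
\end{proposition}
\begin{proof}
See \ref{app:unknown}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
By Lemma~\ref{lem:known} and Proposition~\ref{prop:unknown}, the left side of \eqref{eq:main} is at most $1+O(1/\lambda)$. Choose $\lambda$, depending only on $\varepsilon$, so that this is at most $1+\varepsilon$. The construction needs $N\geq r^3=8\lambda^{9(\lambda+1)K}$, so we may take $C=8\lambda^{9(\lambda+1)}$.
\end{proof}

\section{Conclusions and Future Work}

The optimal policies of Li and Yan cannot in general be merged into one nearly optimal policy. For ready hands of unrestricted size, the unavoidable worst-case loss is exactly $N/2$ without randomisation and $\Theta(\log N)$ with it.

Other mathematical work on Mahjong concerns the structure of waits \cite{CLL,XZ} and the computation of the deficiency \cite{YLL}. The single-player models of Kurita and Hoki \cite{KH} take the horizon as an input, which in some of them is estimated from game records. The closest earlier result known to us is the example of Li and Yan mentioned in Section~1. It has ratio $7/6$, and it does not force a loss, since one discard there is optimal at both horizons considered. Outside Mahjong, logarithmic losses from an unknown horizon are known for secretary problems \cite{OV}, where the player makes one irrevocable choice. A Mahjong player can revise her hand at every turn, and Lemma~\ref{lem:far} is needed to show that she must nevertheless commit herself.

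We leave three questions open. First, what is the exact worst-case price in $\M_0$? Example~\ref{ex:11} gives only a lower bound. Second, is the randomised price unbounded when there are many colours with nine ranks each? Our construction needs long runs. Third, how does the randomised price depend on the deficiency $d$? We do not know whether the bound $1+\ln\binom Nd$ has the right order when $d$ grows.

\appendix
\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

\begin{proof}
Fix a decomposition of $S$. It has $m$ chows, and $T$ and key $i$ supply exactly $m$ pivot tiles. Hence each of these pivot tiles lies in a chow, and no chow contains two pivots.

For a segment $h$, write $z=z_{h-1}$. No chow starts at $z+1$, since $z+1$ and $z+3$ are both pivots. There is only one copy of $z+3u+2$ for $0\leq u\leq w$, which gives the following rule.
\begin{quote}
$(*)$ If a chow starts at $z+3u$, where $0\leq u\leq w$, then every chow containing the pivot $z+3u+3$ starts at that pivot.
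\end{quote}

Let $y=z_i-2$ be the rank of the key. If $i=0$, its chow starts at $y=1$. If $i\geq1$, two chows contain $y$, and there is only one copy of each of $y-1$ and $y+1$. So one of these chows starts at $y$ and the other ends at $y$.

\paragraph{The segments after the key}
Suppose a chow starts at $z-2$. It uses the only copy of $z-1$, so the chow of $z+1$ starts at $z$. By $(*)$, chows start at $z,z+3,\ldots,z_h-2$. Induction from $h=i+1$ shows that $S$ contains the chow starting at $y$ and, in addition, all segments $h>i$. This proves (b), and (a) for the ranks above $y$.

\paragraph{The segments up to the key}
Call segment $h$ \emph{shifted} if a chow ends at $z_h-2$. If $i\geq1$, segment $i$ is shifted. In a shifted segment, $(*)$ shows that no chow starts at $z+3u$ with $0\leq u\leq w$. Hence the chow of $z+1$ is $(z-1,z,z+1)$. It uses the only copy of $z-1$. If $h>1$, the chow of the pivot $z-2$ must therefore end at $z-2$, and segment $h-1$ is shifted too. Thus all segments $h\leq i$ are shifted.

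Fix such a segment. For $1\leq t\leq w+1$, consider the chow of the pivot $z+3t$, taking for $t=w+1$ the chow that ends there. Put $f_t=1$ if this chow starts at $z+3t-1$, and $f_t=0$ if it starts at $z+3t-2$. These are the only possibilities, and we have $f_1=1$ and $f_{w+1}=0$. Together with $(z-1,z,z+1)$, these chows cover every rank in $[z-1,z_h-2]$ that is not a link rank. This completes the proof of (a).

The link rank numbered $t$ lies in $1+f_t-f_{t+1}$ chows. If $S$ lacks it, then $f_t=0$ and $f_{t+1}=1$. Under the hypothesis of (c), we therefore have $f_{u+1}=1$ and $f_v=0$. So some $t$ with $u<t<v$ has $f_t=1$ and $f_{t+1}=0$. The link rank numbered $t$ then occurs twice in $S$.
\end{proof}

\section{Proof of Proposition~\ref{prop:unknown}}\label{app:unknown}

We use the usual second moment bound for coupon collecting, with the parameters of Section~4.3.

\begin{lemma}\label{lem:coupon}
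Draw $t\leq k_K$ tiles uniformly without replacement from a set of at least $N-k_K-|I|$ tiles. Fix $D\geq1$ pairwise disjoint subsets, each with at most $w$ tiles. The probability that fewer than $De^{-pt}/4$ of them are missed is at most $8e^{pt}/D$. In particular, this bounds the probability that all of them are met.
\end{lemma}
\begin{proof}
At least $N(1-1/r)$ tiles remain at each draw. A given subset is therefore missed with probability at least
\[
\Big(1-\frac p{1-1/r}\Big)^t=e^{-pt(1+O(1/r))}\geq\tfrac12e^{-pt},
\]
because $pt\leq\ln(\lambda r)$. So the number $Y$ of missed subsets has mean at least $De^{-pt}/2$.

Given that one subset is missed, the sample is uniform on its complement, and any other subset is no more likely to be missed. Hence $\operatorname{Var}Y\leq\mathbb EY$. Chebyshev's inequality gives $\Pr(Y<\mathbb EY/2)\leq4/\mathbb EY$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unknown}]
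For $1\leq s\leq k_K$, let $\Pr_s$ denote probability conditional on there being no key among the first $s-1$ draws. Under this condition play has not yet stopped. Let $H_s$ be the $3m+1$ tiles held just before draw $s$.

We say that $H_s$ is \emph{prepared for level} $\ell$ if $|g(H_s)-a_\ell|\leq a_\ell/2$. Let $\mu_{s,\ell}$ be the $\Pr_s$-probability of this event. A hand is prepared for at most one level, so
\begin{align}\label{eq:mu}
\sum_{\ell=1}^K\mu_{s,\ell}\leq1 .
\end{align}

Fix a horizon $k_j$, a time $s\leq k_j$ and a key $i\in I_\ell$. Let $E$ be the event that the first key is key $i$ and that it arrives at draw $s$. Then $\Pr(E)\leq1/N$. After every history without a key, key $i$ has the same chance of being drawn next. Hence, given $E$, the history before draw $s$ has law $\Pr_s$.

Let $q$ be the probability, given $E$, that $\sigma$ wins within $k_j$ changes and that no second key is among the first $k_j$ draws. Such a win produces an $i$-completion. For integers $t$, put $\theta_t=\lambda^{1+3t}$, and write $\theta=\theta_{j-\ell}$. By \eqref{eq:k1}, we have $e^{pk_j}/a_\ell\leq2\theta$. We split $q$ into two parts.

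\paragraph{Case 1}
Suppose $H_s$ is not prepared for level $\ell$. Lemma~\ref{lem:far} gives at least $(a_\ell/2-\lambda^\ell)/2-1\geq a_\ell/8$ disjoint sets, each with at most $w$ undrawn links. The draws $s+1,\ldots,k_j$ must meet all of them. By Lemma~\ref{lem:coupon}, this case contributes at most $\min(1,128\,\theta e^{-ps})$ to $q$.

\paragraph{Case 2}
Suppose $H_s$ is prepared for level $\ell$. This case contributes at most $\mu_{s,\ell}$, which is enough when $\ell\leq j$.

For $\ell>j$, apply Lemma~\ref{lem:coupon} to the first $s-1$ draws. With exceptional $\Pr_s$-probability at most $8e^{ps}/a_\ell\leq16\,\theta e^{-p(k_j-s)}$, at least $a_\ell e^{-ps}/4$ of the segments $1,\ldots,a_\ell$ have had no link drawn. By Proposition~\ref{prop:structure}, each of these must supply a link in the draws $s+1,\ldots,k_j$. Given any such history, Lemma~\ref{lem:coupon} bounds the chance of this by $32e^{pk_j}/a_\ell\leq64\,\theta$.

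\medskip
Combining the cases, for all $j$ and $\ell$ we have
\begin{align}\label{eq:q}
q\leq\min(1,64\,\theta)\,\mu_{s,\ell}+\min(1,128\,\theta e^{-ps})+\min(1,16\,\theta e^{-p(k_j-s)}).
\end{align}
For every $\rho>0$,
\[
\sum_{t\geq1}\min(1,\rho e^{-pt})\leq\frac1p\int_0^\infty\min(1,\rho e^{-x})\,dx\leq\frac2p\ln(1+\rho),
\]
since the integral equals $\rho$ for $\rho\leq1$ and $1+\ln\rho$ otherwise. As $e^p\leq2$, the last two terms of \eqref{eq:q}, summed over $1\leq s\leq k_j$, total at most $\frac4p\ln(1+128\,\theta)$.

Every win needs a key. Key 0 is among the first $k_j$ draws with probability $k_j/N$. At least two keys are among them with probability at most $(k_j|I|/N)^2$. All other wins are covered by \eqref{eq:q}. Put
\[
\bar\mu_\ell=\frac1{k_1}\sum_{s=1}^{k_K}\mu_{s,\ell}.
\]
Summing over $s$ and over the $\lambda^\ell$ keys of each level, and dividing by $V_j$, we get
\begin{align}\label{eq:row}
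\frac{\win_{k_j}(\sigma)}{V_j}\leq\lambda^{-j}+\frac{k_K|I|^2}N
+\sum_{\ell=1}^K\lambda^{\ell-j}\Big(\min(1,64\,\theta_{j-\ell})\,\bar\mu_\ell+\frac{4\ln(1+128\,\theta_{j-\ell})}{pk_j}\Big).
\end{align}

It remains to sum \eqref{eq:row} over $j$. The first two terms contribute $O(1/\lambda)$, because $Kk_K|I|^2/N\leq4K\lambda^{2K}r^{-3/2}\leq1/r$. For the other terms, treating $t\geq0$ and $t<0$ separately gives
\[
\sum_{t\in\mathbb Z}\lambda^{-t}\min(1,64\,\theta_t)\leq1+O(1/\lambda),\qquad
\sum_{t\in\mathbb Z}\lambda^{-t}\ln(1+128\,\theta_t)=O(\ln\lambda).
\]
By \eqref{eq:mu} and \eqref{eq:k2}, we have $\sum_\ell\bar\mu_\ell\leq k_K/k_1\leq1+1/\lambda$. Using \eqref{eq:k1} once more, we conclude that
\[
\sum_{j=1}^K\frac{\win_{k_j}(\sigma)}{V_j}\leq1+O(1/\lambda)+K\cdot\frac{O(\ln\lambda)}{3\lambda K\ln\lambda}=1+O(1/\lambda).\qedhere
\]
\end{proof}

\end{document}
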